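\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bussproofs}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}

\newcommand{\rll}{\ensuremath{\mathrm{RLL}^{\bot}}}
\newcommand{\syl}{\ensuremath{\mathrm{SYLL}^{\omega}}}
\newcommand{\sylp}{\ensuremath{\mathrm{SYLL}^{+*}}}
\newcommand{\lo}{\multimap}
\newcommand{\ch}{\rightsquigarrow}
\newcommand{\ra}{\mathord{\rightarrow}}
\newcommand{\la}{\mathord{\leftarrow}}
\newcommand{\bu}{\mathord{\bullet}}
\newcommand{\R}{\mathsf{r}}
\newcommand{\Le}{\mathsf{l}}
\newcommand{\ov}{\overline}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}

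\title{Syllogisms of Any Length in Rudimentary Linear Logic:\\
Validity, Diagrams and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pagnan connected the validity of three-term syllogisms with provability in a
fragment \rll\ of intuitionistic linear logic and in a calculus of diagrams. We
treat sequents with any number of categorical premises, repeated terms and
iterated complements. We prove that such a sequent is provable in \rll\ if and
only if it is provable in an amended version of Pagnan's calculus. For every $n$,
the provable $n$-term syllogisms are exactly the intuitionistically valid ones.
Under existential import on all terms, an arbitrary categorical argument is
intuitionistically valid if and only if its conclusion or a contradiction is
provable using each premise at most twice, and this bound is optimal. Finally,
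for every finite set of forms allowed for the universal premises, we show that
provability is in P or NP-complete, and say which. It is in P for the
traditional forms and NP-complete for those of De Morgan.
\end{abstract}

\section{Introduction}

In this paper we determine how far the correspondence between syllogistics,
linear logic and diagrams found by Pagnan in~\cite{P13} extends. Pagnan reads
``Each $A$ is $B$'' as $A\lo B$, ``Some $A$ is $B$'' as $A\otimes B$ and
``non-$A$'' as $A^\bot=A\lo\bot$, in a fragment \rll\ of intuitionistic
multiplicative linear logic. His main theorems identify validity, provability in
\rll\ and diagrammatic provability, for the traditional syllogisms and for those
of De Morgan. They concern finitely many arguments, each with three terms, two
premises and at most one existential import, and they are proved by cases.

We consider all \emph{categorical sequents}. These may have any number of
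premises, a term may occur any number of times, and complements may be iterated.
We obtain three results.

The first concerns validity. For every $n\ge2$, an $n$-term syllogism with
arbitrary complements is provable in \rll\ if and only if it is valid in
intuitionistic predicate logic. The same holds for strengthened syllogisms whose
import is not redundant, and classical validity is captured by putting double
complements in the conclusion (theorem~\ref{nterm}). Under existential import on
all terms, an arbitrary categorical argument is intuitionistically valid if and
only if its conclusion or a contradiction is provable using each premise at most
twice (theorem~\ref{twice}). Two uses can be necessary.

The second concerns diagrams. We add identity axioms to Pagnan's calculus and put
one proviso on its deletion rule. The resulting calculus \syl\ proves exactly the
categorical sequents that \rll\ proves, with no restriction on their shape
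(theorem~\ref{diagrams}).

The third concerns the cost of finding a proof. For every finite set of forms
allowed for the universal premises, provability is either in P or NP-complete,
according to an explicit condition (theorem~\ref{dichotomy}). The traditional
forms are tractable. The two forms $A\lo B$ and $A^\bot\lo B^\bot$ already give
an NP-complete problem, even if no term-variable occurs more than four times.

\subsection{Structure of the paper}
Section~\ref{context} discusses earlier work, and section~\ref{motivation}
explains why the theorems of~\cite{P13} do not extend word for word.
Section~\ref{prelim} fixes the definitions. In section~\ref{linear} we describe
the provable categorical sequents, and in section~\ref{validity} we compare them
with the valid arguments. Section~\ref{calculus} deals with the diagrams. In
section~\ref{demorgan} we count the valid and the provable De Morgan syllogisms
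with $n$ terms. Section~\ref{euler} contains the complexity classification.

\section{Contextualization}\label{context}

Traditional syllogisms with $n$ terms are well understood. Meredith~\cite{Mer}
counted the valid ones, and Smiley~\cite{Smi} described them by chains of
predications. Pagnan introduced his diagrams in~\cite{P12} and showed
in~\cite{P10} that they capture the valid traditional $n$-term syllogisms. That
result involves neither linear logic nor complemented subjects, which he
considered, for three terms, in~\cite{P13}. The same reading of the four
traditional propositions was used by Abrusci~\cite{Abr} in classical linear
logic.

For the Boolean semantics, with premises that can be reused and discarded freely,
syllogistics with complements was axiomatized by Shepherdson~\cite{She} and
Moss~\cite{Moss}; see also~\cite{PM}. The construction of points in
section~\ref{validity} is the one used for orthoposets in~\cite{Moss}; we place a
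Kripke root below those points. Our trails are walks in the implication graph
of~\cite{APT}. The weight in section~\ref{linear} is a count invariant of the kind
familiar from categorial grammar~\cite{vB}, and the balance condition in
section~\ref{euler} corresponds to cancellation in Sommers's algebra of
terms~\cite{Som}.

Kanovich~\cite{Kan} proved NP-completeness for multiplicative linear logic, and
already for its Horn fragment, where implications relate tensor products of
atoms. A universal categorical formula relates just two terms, so that result
does not apply. Here hardness comes from having to remove a path from a digraph
while keeping the rest connected. Related problems were proved hard by
Bang-Jensen and Yeo~\cite{BY}, and we encode truth assignments by parallel paths
as in~\cite{EIS}. For the tractable cases we use Kotzig's argument on Euler
tours~\cite{Kot} and a theorem of Cavallaro, Kawarabayashi and
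Kreutzer~\cite{CKK}.

\section{Motivation}\label{motivation}

Three things have to be settled before the correspondence can be extended.

The first is the meaning of validity. In~\cite{P13} the valid De Morgan
syllogisms are taken from a table of thirty-two forms. A general theorem needs a
semantics, and the Boolean one does not fit. The sequent
\[P^\bot\lo M^\bot,\ S\lo M\ \vdash\ S\lo P\]
expresses a correct inference about sets and their complements, but it is not
provable in \rll, as proposition~\ref{normal} and lemma~\ref{trails}(ii) will
show.

The second is the calculus. The rules of the system \sylp\ of~\cite{P13} allow
the deletion of $M$ from $S\ra M\ra\bu\ra P$. This infers ``Each non-$S$ is $P$''
from ``Each $S$ is $M$'' and ``Each non-$M$ is $P$'', which is invalid. Pagnan
notes this and excludes it by listing the admissible pairs of premises; for
arbitrary sequents the exclusion must be built into the rules. In the other
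direction, \rll\ proves $A\lo B\vdash B^\bot\lo A^\bot$, where the diagram of the
conclusion has two bullets and that of the premise has none. So the calculus
needs a way of introducing complements.

The third is the use of premises. A linear proof uses every premise exactly once.
A valid argument may have idle premises, and, when terms are repeated, it may
need a premise more than once. One has to find out how many copies suffice.

\section{Preliminaries on syllogistics}\label{prelim}

\begin{definition}
The formulas of \rll\ are built with $\otimes$ and $\lo$ from
\emph{term-variables} $A,B,\dots$ and one further atom $\bot$. A sequent
$\Gamma\vdash F$ has a finite multiset $\Gamma$ on the left. The rules are the
axiom (Id) $F\vdash F$ and
\[
\frac{\Gamma,F,G\vdash H}{\Gamma,F\otimes G\vdash H}\,(\otimes\mathrm L)
\qquad
\frac{\Gamma\vdash F\quad\Delta\vdash G}{\Gamma,\Delta\vdash F\otimes G}\,(\otimes\mathrm R)
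\]
\[
\frac{\Gamma\vdash F\quad\Delta,G\vdash H}{\Gamma,\Delta,F\lo G\vdash H}\,({\lo}\mathrm L)
\qquad
\frac{\Gamma,F\vdash G}{\Gamma\vdash F\lo G}\,({\lo}\mathrm R)
\]
We put $F^\bot=F\lo\bot$, $F^{(0)}=F$ and $F^{(k+1)}=(F^{(k)})^\bot$. We write
$F\equiv G$ if $F\vdash G$ and $G\vdash F$ are provable.
\end{definition}

The cut rule is admissible, see~\cite{GSS,P13}. Unless another system is named,
``provable'' means provable in \rll. The sum of multisets is written $+$.

\begin{definition}
A \emph{term} on $A$ is a formula $A^{(k)}$, where $A$ is a term-variable. It is
\emph{plain} if $k=0$, \emph{complemented} if $k\ge1$, and \emph{basic} if
$k\le1$. For terms $s,t$, the formula $s\lo t$ is \emph{universal} and
$s\otimes t$ is \emph{particular}. These are the \emph{categorical formulas},
with \emph{subject} $s$ and \emph{predicate} $t$. A \emph{categorical sequent} is
one made of categorical formulas. The formula $u\otimes u$ is the
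\emph{existential import} on the term $u$, and $u\otimes u^\bot$ is a
\emph{contradiction}.
\end{definition}

\begin{definition}
Read term-variables as unary predicates, $(\ )^\bot$ as negation, $s\lo t$ as
$\forall\xi\,(s(\xi)\to t(\xi))$ and $s\otimes t$ as
$\exists\xi\,(s(\xi)\wedge t(\xi))$. An argument $\Gamma\therefore C$, with
$\Gamma$ finite and all formulas categorical, is \emph{intuitionistically valid}
(resp.\ \emph{classically valid}) if $C$ follows from $\Gamma$ in intuitionistic
(resp.\ classical) predicate logic. The \emph{regularization} of a conclusion is
given by
\[(s\lo t)^\circ=s\lo t^{\bot\bot},\qquad
(t\otimes t')^\circ=t^{\bot\bot}\otimes t'^{\bot\bot}.\]
\end{definition}

\begin{definition}\label{defsyll}
Let $A_1,\dots,A_n$ be distinct term-variables, $n\ge2$. An \emph{$n$-term
syllogism} has categorical premises $P_1,\dots,P_{n-1}$ and a categorical
conclusion $C$. The two terms of $P_i$ are on $A_i$ and $A_{i+1}$, in either
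order; the subject of $C$ is on $A_1$ and its predicate is on $A_n$. A
\emph{strengthened} $n$-term syllogism has one more premise $u\otimes u$, with $u$
a term on some $A_i$. A (strengthened) syllogism is \emph{De Morgan} if all its
terms are basic, and \emph{traditional} if moreover the subjects of the $P_i$ and
of $C$ are plain. We regard it both as an argument and as a sequent.
\end{definition}

The syllogisms of~\cite{P13} are among those with $n=3$.

\section{Categorical sequents in Rudimentary Linear Logic}\label{linear}

Here we reduce provability to a combinatorial condition. The letters $s,t,u,v$
denote terms, and $U$ denotes a finite multiset of universal formulas.

\begin{definition}
The relation $U\colon s\ch t$, read ``$U$ is a \emph{chain} from $s$ to $t$'', is
the least one such that
\begin{itemize}
\item[(c1)] $\emptyset\colon t\ch t$;
\item[(c2)] $\{s\lo t\}\colon s\ch t$;
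\item[(c3)] if $U_1\colon s\ch u$ and $U_2\colon u\ch t$, then $U_1+U_2\colon s\ch t$;
\item[(c4)] if $U\colon s\ch t^\bot$, then $U\colon t\ch s^\bot$.
\end{itemize}
\end{definition}

By (c1) and (c4) we have $\emptyset\colon t\ch t^{\bot\bot}$. With (c3) and (c4)
this gives \emph{contraposition}: if $U\colon s\ch t$, then
$U\colon t^\bot\ch s^\bot$.

\begin{proposition}\label{normal}
Let $\Gamma$ be a multiset of categorical formulas.
\begin{itemize}
\item[(i)] $\Gamma\vdash s\lo t$ is provable if and only if all members of
$\Gamma$ are universal and $\Gamma\colon s\ch t$.
\item[(ii)] $\Gamma\vdash t\otimes t'$ is provable if and only if
$\Gamma=U_1+U_2+\{P\}$, where $P$ is $s\otimes s'$ or $s'\otimes s$,
$U_1\colon s\ch t$ and $U_2\colon s'\ch t'$.
\end{itemize}
\end{proposition}

\begin{proof}
If $U\colon s\ch t$, then $U,s\vdash t$ is provable. This follows by induction,
using cut for (c3), and a cut with $t^\bot,t\vdash\bot$ followed by ($\lo$R) for
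(c4). Both ``if'' parts follow.

For the converse define a weight by $\wt(A)=1$ for term-variables, $\wt(\bot)=2$,
\[\wt(F\otimes G)=\wt(F)+\wt(G),\qquad \wt(F\lo G)=\wt(G)-\wt(F).\]
By inspection of the rules, the two sides of a provable sequent have the same
total weight. Terms weigh $1$, universal formulas $0$ and particular formulas $2$.

If an antecedent consists of categorical formulas and copies of $\bot$, then no
part of it has odd weight, so no part of it proves a term. Hence a proof of a
sequent with such an antecedent does not end with ($\lo$L), nor with ($\otimes$R)
on a particular formula. It follows that $U,\bot\vdash\bot$ is provable only if
$U=\emptyset$, and that $U,\bot\vdash t\otimes t'$ is never provable.

We now show, by simultaneous induction on proofs:
\begin{itemize}
\item[(a)] if $U,s\vdash t$ is provable, then $U\colon s\ch t$;
\item[(b)] if $U,s,s'\vdash\bot$ is provable, then $U\colon s\ch s'^\bot$;
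\item[(c)] if $U,s,s'\vdash t\otimes t'$ is provable, then, after possibly
exchanging $s$ and $s'$, $U=U_1+U_2$ with $U_1\colon s\ch t$ and
$U_2\colon s'\ch t'$.
\end{itemize}
By (c4), statement (b) is symmetric in $s$ and $s'$. If the last rule is
($\lo$L), its left premise has a term on the right, and so has exactly one term
on the left.

In (a), the axiom gives (c1), and ($\lo$R) reduces to (b). In ($\lo$L) the
principal formula is not $s$, since no term would remain for the left premise. So
it is some $u\lo v$ in $U$, the premises are $U',s\vdash u$ and $U'',v\vdash t$,
and we apply (a), (c2) and (c3).

In (b) the last rule is ($\lo$L), and by symmetry we may assume that $s$ goes to
the left premise. If the principal formula is $u\lo v$ in $U$, the premises are
$U',s\vdash u$ and $U'',v,s'\vdash\bot$, and we apply (a), (b), (c2) and (c3).
Otherwise it is $s'=u^\bot$, and the premises are $U',s\vdash u$ and
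$U'',\bot\vdash\bot$. Then $U''=\emptyset$ and $U\colon s\ch u$, so
$U\colon s\ch u^{\bot\bot}=s'^\bot$.

In (c), the rule ($\otimes$R) sends one term to each premise, and (a) applies.
The rule ($\lo$L) on a term would have an unprovable right premise
$U'',\bot\vdash t\otimes t'$. The rule ($\lo$L) on $u\lo v$ in $U$ has, up to
symmetry, the premises $U',s\vdash u$ and $U'',v,s'\vdash t\otimes t'$. The second
yields two chains, and we prefix $U'+\{u\lo v\}\colon s\ch v$ to the one starting
at $v$.

Finally, let $\Gamma\vdash s\lo t$ be provable. By weight, $\Gamma$ has no
particular member. The last rule is (Id) or ($\lo$R), and we use (c2) or (a). If
$\Gamma\vdash t\otimes t'$ is provable, then $\Gamma$ has exactly one particular
member. The last rule is (Id) or ($\otimes$L), and we use (c1) or (c).
\end{proof}

\begin{remark}\label{sound}
The clauses (c1)--(c4) are intuitionistically sound. Hence every provable
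categorical sequent is an intuitionistically valid argument.
\end{remark}

\begin{definition}
The \emph{literals} on $A$ are the \emph{positive} literal $A$ and the
\emph{negative} literal $\bar A$, and we put $\bar{\bar A}=A$. The literal
$|A^{(k)}|$ is $A$ for even $k$ and $\bar A$ for odd $k$. The basic term with
literal $x$ is denoted by $x^\flat$. A formula $u\lo v$ has the \emph{direct
step} $|u|\to|v|$ and the \emph{contrary step} $\ov{|v|}\to\ov{|u|}$. A
\emph{trail} of $U$ from $x$ to $y$ is an enumeration $F_1,\dots,F_m$ of the whole
multiset $U$, with $m\ge0$, together with literals $x=x_0,\dots,x_m=y$ such that
$x_{i-1}\to x_i$ is a step of $F_i$.
\end{definition}

Reading a trail from $x$ to $y$ backwards, with the other step of each formula,
gives its \emph{reversal}, a trail from $\bar y$ to $\bar x$.

\begin{lemma}\label{trails}
Let $B$ be a term-variable.
\begin{itemize}
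\item[(i)] If $U\colon s\ch t$, then $U$ has a trail from $|s|$ to $|t|$. The
converse holds if $t$ is complemented.
\item[(ii)] $U\colon s\ch B$ if and only if either $U=\emptyset$ and $s=B$, or
$U=U'+\{u\lo B\}$ with $U'\colon s\ch u$.
\item[(iii)] $U\colon s\ch B$ if and only if, for some $k\ge0$ and term-variables
$B_0,\dots,B_k=B$,
\[U=U_0+\{B_0\lo B_1,\dots,B_{k-1}\lo B_k\},\]
where either $U_0=\emptyset$ and $s=B_0$, or $U_0=U'+\{u\lo B_0\}$, the term $u$
is complemented, and $U'$ has a trail from $|s|$ to $|u|$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The first claim follows by induction; (c3) concatenates trails and (c4)
reverses one. For the converse, we have $\emptyset\colon A^{(k)}\ch A^{(k+2)}$
and, by contraposition, $\emptyset\colon A^{(k+3)}\ch A^{(k+1)}$, for all
$k\ge0$. Therefore
\begin{equation}\label{adjust}
\emptyset\colon s\ch t\quad\text{if $|s|=|t|$, unless $s$ is complemented and $t$ is plain.}
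\end{equation}
By contraposition, $\{u\lo v\}$ is a chain from $v^\bot$ to $u^\bot$ and from
$u^{\bot\bot}$ to $v^{\bot\bot}$. So each step of a trail is realized by a chain
between complemented terms. We join these chains to each other, to $s$ and to $t$
by~\eqref{adjust} and (c3).

(ii) Sufficiency is clear. For necessity, use induction on the derivation of
$U\colon s\ch B$. It does not end with (c4), and (c1), (c2) are immediate. Let it
end with (c3), from $U_1\colon s\ch v$ and $U_2\colon v\ch B$, and apply the
induction hypothesis to the second chain. If $U_2=\emptyset$ and $v=B$, apply it
to the first. Otherwise $U_2=U_2'+\{u\lo B\}$ with $U_2'\colon v\ch u$, and we
take $U'=U_1+U_2'$.

(iii) Apply (ii) repeatedly as long as $u$ is plain, and then (i).
\end{proof}

\section{Validity and provability}\label{validity}

Fix an argument $\Gamma\therefore C$. In this section terms and literals are on
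the term-variables of the argument.

\begin{definition}
We write $x\le y$ if some multiset of universal members of $\Gamma$, repetitions
allowed, has a trail from $x$ to $y$. We write $s\preceq t$ if some such multiset
is a chain from $s$ to $t$. We call $\Gamma$ \emph{coherent} if there is no
literal with $x\le\bar x$ and no premise $s\otimes s'$ with $|s|\le\ov{|s'|}$.
\end{definition}

Both relations are preorders, and $x\le y$ implies $\bar y\le\bar x$.

\begin{proposition}\label{kripke}
Let $\Gamma$ be coherent.
\begin{itemize}
\item[(i)] $\Gamma\therefore s\lo t$ is intuitionistically valid if and only if
$s\preceq t$.
\item[(ii)] $\Gamma\therefore t\otimes t'$ is intuitionistically valid if and only
if there are a premise $s\otimes s'$ and $u,u'\in\{s,s'\}$ with $u\preceq t$ and
$u'\preceq t'$.
\item[(iii)] $\Gamma\therefore C$ is classically valid if and only if
$\Gamma\therefore C^\circ$ is intuitionistically valid.
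\end{itemize}
\end{proposition}

\begin{proof}
The ``if'' parts follow from remark~\ref{sound} and the classical equivalence of
$C$ and $C^\circ$. For the converses we build a Kripke model.

Call a set $X$ of literals \emph{compatible} if there are no $x,y\in X$ with
$x\le\bar y$, and call a maximal compatible set a \emph{point}. A point $X$ does
not contain both $z$ and $\bar z$. It contains one of them: otherwise maximality
and coherence give $y,y'\in X$ with $y\le\bar z$ and $\bar z\le\ov{y'}$, whence
$y\le\ov{y'}$. It follows that points are upward closed. Moreover, for compatible
$X$,
\begin{equation}\label{points}
\text{$z$ lies in every point containing $X$}\iff\text{$x\le z$ for some $x\in X$.}
\end{equation}
Indeed, if the right side fails, then $X\cup\{\bar z\}$ is compatible by
coherence, and it extends to a point.

The model has a constant domain, whose individuals are the following sets of
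terms: $\emptyset$; the set $\{s,s'\}$ for each premise $s\otimes s'$; and
$\{s\}$, if $C$ is $s\lo t$. For each individual $d$ the set $|d|$ of the literals
of its members is compatible, by coherence. The worlds are a root and, above it,
pairwise incomparable leaves. There is one leaf for each function $f$ that
assigns to every $d$ a point $f(d)\supseteq|d|$. For a term-variable $B$, the leaf
$f$ forces $B(d)$ if $B\in f(d)$, and the root forces $B(d)$ if $u\preceq B$ for
some $u\in d$. Forcing is monotone by lemma~\ref{trails}(i). A leaf $f$ forces
$v(d)$ exactly when $|v|\in f(d)$. We claim that, for every term $v$,
\begin{equation}\label{root}
\text{the root forces $v(d)$}\iff\text{$u\preceq v$ for some $u\in d$.}
\end{equation}
For plain $v$ this is the definition. For complemented $v$, the formula $v(d)$ is
a negation, so the root forces it exactly when all leaves do. Then \eqref{points}
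and lemma~\ref{trails}(i) give~\eqref{root}.

The root forces $\Gamma$. A universal premise holds at the leaves because points
are upward closed, and at the root by~\eqref{root}. A premise $s\otimes s'$ has
the witness $\{s,s'\}$. So if the argument is intuitionistically valid, the root
forces $C$. For (i), apply~\eqref{root} to $d=\{s\}$. For (ii), apply it to a
witness of $C$, which cannot be $\emptyset$.

For (iii), suppose that the argument is classically valid. Every leaf is a
classical model of $\Gamma$, hence of $C$. If $C$ is $s\lo t$, all leaves force
$t(\{s\})$, so $s\preceq t^{\bot\bot}$ by~\eqref{root}. Let $C$ be $t\otimes t'$.
For some $d$, every point containing $|d|$ contains both $|t|$ and $|t'|$.
Otherwise we could choose each $f(d)$ so as to omit one of them, and $C$ would
fail at $f$. For this $d$ the root forces $t^{\bot\bot}(d)$ and
$t'^{\bot\bot}(d)$, so $C^\circ$ satisfies the condition in (ii).
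\end{proof}

The next theorem extends Pagnan's comparison of validity with \rll\ to any number
of terms and any complements.

\begin{theorem}\label{nterm}
Let $n\ge2$.
\begin{itemize}
\item[(i)] An $n$-term syllogism is provable if and only if it is
intuitionistically valid.
\item[(ii)] A strengthened $n$-term syllogism is provable if and only if it is
intuitionistically valid and ceases to be so when the import is removed.
\item[(iii)] Both statements hold for classical validity if the conclusion $C$ is
replaced by $C^\circ$ in the sequent. For traditional syllogisms the replacement
is unnecessary.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Gamma$ be the set of premises, with the import if there is one. A universal
$P_i$ has one step $x\to y$ from $A_i$ to $A_{i+1}$ and one step
$\bar y\to\bar x$ back. Neither can immediately follow the other, so a trail never
turns back. Thus a trail from a literal on $A_i$ to a literal on $A_j$ uses
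exactly the premises between $A_i$ and $A_j$, once each, and these must all be
universal. In particular $\Gamma$ is coherent.

Suppose that the argument is intuitionistically valid, and apply
proposition~\ref{kripke}. If $C$ is universal, we get a chain from $A_1$ to $A_n$,
which consists of $P_1,\dots,P_{n-1}$. If $C$ is particular, we get a particular
premise and two chains from its terms to the terms of $C$. If that premise is
$P_i$, neither chain can pass between $A_i$ and $A_{i+1}$. So one runs from $A_i$
to $A_1$, the other from $A_{i+1}$ to $A_n$, and together they use every $P_j$
with $j\ne i$ once. In these cases $P_1,\dots,P_{n-1}\vdash C$ is provable by
proposition~\ref{normal}. If that premise is the import, the two chains together
use every $P_j$ once, and the strengthened sequent is provable.

With remark~\ref{sound} this proves (i). It also proves (ii), because the
sequents with and without the import cannot both be provable, by weight. The first
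claim of (iii) now follows from proposition~\ref{kripke}(iii).

For the last claim, $C\vdash C^\circ$ is always provable. So it is enough to show
that $U\colon s\ch t^{\bot\bot}$ implies $U\colon s\ch t$ when $s$ is basic and
$U$ consists of formulas $A\lo B$ and $A\lo B^\bot$. Take a trail from $|s|$ to
$|t|$. If $t$ is complemented, lemma~\ref{trails}(i) applies. Let $t$ be plain. No
step of $U$ leads from a negative literal to a positive one, so all literals of
the trail are positive. Then $s$ is plain and all steps are direct steps of
formulas $A\lo B$, so $U\colon s\ch t$.
\end{proof}

We turn to arguments of arbitrary shape, under the assumption that no term and no
complement is empty.

\begin{theorem}\label{twice}
Suppose that $\Gamma$ contains $A\otimes A$ and $A^\bot\otimes A^\bot$ for every
term-variable $A$ of the argument $\Gamma\therefore C$.
\begin{itemize}
\item[(i)] The argument is intuitionistically valid if and only if $C$ or a
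contradiction is provable from a multiset of members of $\Gamma$, each taken at
most twice.
\item[(ii)] It is classically valid if and only if $C^\circ$ or a contradiction is
provable from members of $\Gamma$, each taken at most once.
\end{itemize}
In (i), ``twice'' cannot be replaced by ``once'', even if all terms are basic.
\end{theorem}

\begin{proof}
The ``if'' parts follow from remark~\ref{sound}. For the converses, we first
observe what happens when a trail uses a formula twice. If the same step is used
twice, the trail can be shortened. If $x\to y$ is used and later
$\bar y\to\bar x$, the part in between is a shorter trail from $y$ to $\bar y$.

Suppose that $\Gamma$ is not coherent. Since all imports $x^\flat\otimes x^\flat$
are present, there are a premise $s\otimes s'$ and a trail from $|s|$ to
$\ov{|s'|}$. Choose them with the trail as short as possible. By the observation,
its multiset $U$ has no repetitions. We have $U\colon s\ch s'^\bot$, so
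$U,s\otimes s'\vdash s'\otimes s'^\bot$ is provable.

From now on let $\Gamma$ be coherent. Then a shortest trail between two given
literals repeats no formula. We need two facts about chains $U\colon s\ch t$ made
of members of $\Gamma$.

(a) \emph{If $U$ has least size for the given $s$ and $t$, then it contains each
formula at most twice, and at most once if $t$ is complemented.} For complemented
$t$, the trail of $U$ is a shortest one, by lemma~\ref{trails}(i). For plain $t$,
use lemma~\ref{trails}(iii). By minimality the trail of $U'$, if present, is a
shortest one, and the $B_i$ are distinct. So neither $U'$ nor the rest of $U$ has
repetitions.

(b) \emph{If $F\in U$, then $F$ has a step $x\to y$ such that $|s|\le x$ and a
proper submultiset of $U$ is a chain from $y^\flat$ to $t$.} Take the trail given
by lemma~\ref{trails}(i) if $t$ is complemented, and the one described in
lemma~\ref{trails}(iii) if $t$ is plain. Discard its steps up to and including a
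step $x\to y$ of $F$. What remains has the form required by the same part of the
lemma, with source $y^\flat$.

Let the argument be intuitionistically valid. If $C$ is universal,
proposition~\ref{kripke}(i) and (a) give the result. Let $C$ be $t\otimes t'$.
There are a premise $s\otimes s'$ or $s'\otimes s$ and chains $U_1\colon s\ch t$,
$U_2\colon s'\ch t'$. This follows from proposition~\ref{kripke}(ii); if $u=u'$
there, we use the import on $|u|^\flat$ and~\eqref{adjust}. Choose these data with
$U_1+U_2$ of least size.

Suppose that some $F$ lies in both chains, and take its steps given by (b). If
they are the same step $x\to y$, the premise $y^\flat\otimes y^\flat$ gives
smaller data. If they are $x\to y$ and $\bar y\to\bar x$, then $|s|\le y$ and
$|s'|\le\bar y$, so $|s|\le\ov{|s'|}$, against coherence. Hence the chains share
no formula, and (a) and proposition~\ref{normal} give (i). For (ii), apply the
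same reasoning to $C^\circ$, by proposition~\ref{kripke}(iii). All chains then end
at complemented terms.

For the last claim let $\Gamma$ consist of the imports and
\[A^\bot\lo S^\bot,\qquad A\lo B,\qquad B\lo D^\bot,\qquad D^\bot\lo A,\]
and let $C$ be $S\lo B$. On the set $\{0,1\}$ these premises hold with
$S=A=B=\{0\}$ and $D=\{1\}$, so no contradiction is provable from them. By
lemma~\ref{trails}(iii), the chains from $S$ to $B$ consist of a trail from $S$ to
$\bar D$, followed by $D^\bot\lo A$ and $A\lo B$. There is such a trail, namely
$S\to A\to B\to\bar D$, so the argument is intuitionistically valid. The only step
out of $S$ is $S\to A$, and the only step out of $A$ is that of $A\lo B$. So every
such chain contains $A\lo B$ at least twice.
\end{proof}

\section{A diagrammatic calculus of categorical sequents}\label{calculus}

We use the diagrams of~\cite{P13}. A \emph{diagram} is a nonempty list of arrows
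$\ra$, $\la$, in which consecutive arrows are separated by one bullet or one
term-variable, with a term-variable at each end. Its \emph{reversal} is its mirror
image.

\begin{notation}
We abbreviate a stretch between two term-variables by a word in $\R$, for $\ra$,
and $\Le$, for $\la$, leaving the bullets implicit. Thus $A\,\R\R\Le\,B$ is
$A\ra\bu\ra\bu\la B$, and every diagram is $A_0w_1A_1\cdots w_mA_m$ with $m\ge1$
and nonempty words $w_k$. The diagrams of the categorical formulas are
\[[A^{(i)}\lo B^{(j)}]=A\,\R^{i+1}\Le^j\,B,\qquad
[A^{(i)}\otimes B^{(j)}]=A\,\R^i\Le\R\Le^j\,B.\]
For $i,j\le1$ these are Pagnan's eight diagrams.
\end{notation}

\begin{definition}
The calculus \syl\ has the axiom $[t\lo t]$ for each term $t$, a rule passing from
a diagram to its reversal, and the rules
\[
\frac{\cD A\qquad A\cE}{\cD A\cE}\,(\mathrm{conc})\qquad
\frac{\cD\bu\la A\ra\bu\cE}{\cD A\cE}\,(\ast)\qquad
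\frac{\cD\ra A\ra\cE}{\cD\ra\cE}\,(\mathrm{del})
\]
where $\cD$ and $\cE$ are parts of diagrams. In (del), \emph{the part $\cE$ must
not begin with $\bu\ra$}. A categorical sequent $\Gamma\vdash C$ is
\emph{provable in \syl} if there is a derivation tree of $[C]$ which has one leaf
$[P]$ for each occurrence of a formula $P$ in $\Gamma$, and whose other leaves are
axioms.
\end{definition}

The three displayed rules are Pagnan's, apart from the proviso. The mirror image
of (del) is derived by reversal. The axiom for plain $t$ also appears
in~\cite{P13}. We treat existential import as a premise and not as an axiom.

\begin{example}
The proviso blocks the invalid deletion of section~\ref{motivation}. The axiom
$[B^\bot\lo B^\bot]$ gives $A\lo B\vdash B^\bot\lo A^\bot$:
\[\AxiomC{$A\ra B$}
\AxiomC{}
\UnaryInfC{$B\ra\bu\ra\bu\la B$}
\UnaryInfC{$B\ra\bu\la\bu\la B$}
\BinaryInfC{$A\ra B\ra\bu\la\bu\la B$}
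\UnaryInfC{$A\ra\bu\la\bu\la B$}
\UnaryInfC{$B\ra\bu\ra\bu\la A$}
\DisplayProof\]
\end{example}

\begin{lemma}\label{complete}
A categorical sequent provable in \rll\ is provable in \syl.
\end{lemma}

\begin{proof}
Let $t=M^{(k)}$ and $u=B^{(j)}$. Both $[s\lo t]$ and $[s\otimes t]$ have the shape
$A\,w\R\Le^k\,M$, with $w$ possibly empty. Concatenation with $[t\lo u]$ gives
$A\,w\R\Le^k\,M\,\R^{k+1}\Le^j\,B$. After $k$ applications of $(\ast)$ this
becomes $A\,w\R\,M\,\R\Le^j\,B$. The proviso is met, and (del) gives
$A\,w\R\Le^j\,B$. Thus $[s\lo u]$ is derived from $[s\lo t]$ and $[t\lo u]$, and
$[s\otimes u]$ is derived from $[s\otimes t]$ and $[t\lo u]$. Moreover the
reversal of $[s\lo t^\bot]$ is $[t\lo s^\bot]$, and that of $[s\otimes t]$ is
$[t\otimes s]$.

By induction on (c1)--(c4), if $U\colon s\ch t$ then $U\vdash s\lo t$ is provable
in \syl. This covers case (i) of proposition~\ref{normal}. In case (ii) we pass
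from $[s\otimes s']$ to $[s\otimes t']$, $[t'\otimes s]$, $[t'\otimes t]$ and
$[t\otimes t']$, using each of the two chains once.
\end{proof}

For the converse we must interpret all intermediate diagrams. The idea is to let
an inner term-variable stand for an unspecified term, which $(\ast)$ replaces by
its complement.

\begin{lemma}\label{soundd}
A categorical sequent provable in \syl\ is provable in \rll.
\end{lemma}

\begin{proof}
Call a word $w$ \emph{legible} if it has one of the three shapes below, with
$i,j\ge0$. For terms $p,q$ define a formula $w(p,q)$ accordingly:
\[\begin{array}{c|ccc}
w&\R^{i+1}\Le^j&\Le^{i+1}&\R^i\Le\R\Le^j\\ \hline
w(p,q)&p^{(i)}\lo q^{(j)}&q^{(i)}\lo p&p^{(i)}\otimes q^{(j)}
\end{array}\]
The equivalences $F\lo G^\bot\equiv G\lo F^\bot$ and $F\otimes G\equiv G\otimes F$
give two facts.
\begin{itemize}
\item[(1)] If $w$ is legible, so is its mirror image $w^*$, and
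$w^*(q,p)\equiv w(p,q)$.
\item[(2)] Let $w$ be nonempty. If $\R w$ is legible, so is $w$, and
$(\R w)(p,q)\equiv w(p^\bot,q)$. If $w\Le$ is legible, so is $w$, and
$(w\Le)(p,q)\equiv w(p,q^\bot)$.
\end{itemize}
For (1), the mirror images of $\R^a\Le^b$ and $\R^i\Le\R\Le^j$ are $\R^b\Le^a$ and
$\R^j\Le\R\Le^i$. The first equivalence in (2) is an equality, except for
$w=\Le^j$, when it reads $p\lo q^{(j)}\equiv q^{(j-1)}\lo p^\bot$. The second
follows from the first by (1).

Call a part $\la\bu\ra$, that is, a factor $\Le\R$ of one of the words, a
\emph{fork}. Every rule preserves the total number of forks. As $[C]$ has at most
one, so has every diagram in a derivation of $[C]$.

Consider a diagram $A_0w_1A_1\cdots w_mA_m$ in such a derivation, and let $\Delta$
be the multiset of the premises at the leaves of its subtree. We claim that all
$w_k$ are legible, and that there are terms $p_0,\dots,p_m$, with $p_0=A_0$ and
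$p_m=A_m$, and a decomposition $\Delta=\Delta_1+\dots+\Delta_m$ such that every
sequent
\[\Delta_k\vdash w_k(p_{k-1},p_k)\]
is provable in \rll. At the root this is the lemma.

The claim holds at the leaves. It is preserved by (conc), and by reversal because
of (1). For $(\ast)$ applied at $A_k$, replace $p_k$ by $p_k^\bot$ and use (2).

For (del) applied at $A_k$, write $p,u,q$ for $p_{k-1},p_k,p_{k+1}$. The word
$w_k$ ends with $\R$, so it is $\R^{i+1}$ or $\R^i\Le\R$. The word $w_{k+1}$
begins with $\R$ and, by the proviso, not with $\R\R$. So it is $\R\Le^j$ or
$\R\Le\R\Le^j$. Since there is at most one fork, three cases remain:
\[\begin{array}{lll|l}
w_k&w_{k+1}&\text{new word}&\text{required sequent}\\ \hline
\R^{i+1}&\R\Le^j&\R^{i+1}\Le^j&
 p^{(i)}\lo u,\ u\lo q^{(j)}\vdash p^{(i)}\lo q^{(j)}\\
\R^i\Le\R&\R\Le^j&\R^i\Le\R\Le^j&
 p^{(i)}\otimes u,\ u\lo q^{(j)}\vdash p^{(i)}\otimes q^{(j)}\\
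\R^{i+1}&\R\Le\R\Le^j&\R^{i+1}\Le\R\Le^j&
 p^{(i)}\lo u,\ u^\bot\otimes q^{(j)}\vdash p^{(i+1)}\otimes q^{(j)}
\end{array}\]
Each new word is legible. Each sequent is provable by proposition~\ref{normal},
the last one using contraposition. Two cuts complete the step.
\end{proof}

\begin{theorem}\label{diagrams}
A categorical sequent is provable in \rll\ if and only if it is provable in \syl.
Consequently theorems~\ref{nterm} and~\ref{twice} hold for \syl\ as well. In
particular, for $n$-term syllogisms, intuitionistic validity, provability in \rll\
and provability in \syl\ coincide.
\end{theorem}

\begin{proof}
Combine lemmas~\ref{complete} and~\ref{soundd}.
\end{proof}

\section{De Morgan's syllogistics with $n$ terms}\label{demorgan}

We can now measure the gap between Boolean validity and provability. We fix
$A_1,\dots,A_n$ and count the unstrengthened De Morgan syllogisms of
definition~\ref{defsyll}. There are sixteen choices for each premise and eight for
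the conclusion.

\begin{theorem}
For $n\ge2$, exactly $n\,2^{2n-1}$ De Morgan $n$-term syllogisms are classically
valid. Exactly
\[\frac{(6n+11)\,4^n+24n-38}{27}\]
of them are provable in \rll, or equivalently in \syl.
\end{theorem}

\begin{proof}
A step $x\to y$ between distinct term-variables belongs to exactly two formulas
with basic terms, $x^\flat\lo y^\flat$ and $\bar y^\flat\lo\bar x^\flat$. So along
$m+1$ given distinct term-variables there are $a_m=2^{m+1}2^m$ trails
$x_0\to\dots\to x_m$. Let $c_m$ be the number of those whose formulas are a chain
from $x_0^\flat$ to $x_m^\flat$. Then $c_0=2$. For $m\ge1$, all $4^m$ trails with
$x_m$ negative are chains. By lemma~\ref{trails}(ii), one with $x_m$ positive is a
chain exactly when its last step is direct and the earlier steps form a chain.
Hence $c_m=4^m+c_{m-1}$, so $c_m=(4^{m+1}+2)/3$.

By theorem~\ref{nterm}, proposition~\ref{normal} and lemma~\ref{trails}(i), a
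classically valid syllogism with a universal conclusion amounts to a trail with
$n-1$ steps. One with a particular conclusion amounts to two trails leaving the
particular premise, with $n-2$ steps in all, and an order for the terms of that
premise. The syllogism determines these data, and it is provable exactly when the
trails are chains. The two numbers are therefore
\[a_{n-1}+2\sum_{i+j=n-2}a_ia_j\qquad\text{and}\qquad
c_{n-1}+2\sum_{i+j=n-2}c_ic_j.\]
The first is $n\,2^{2n-1}$. The second is
$\frac13(4^n+2)+\frac29(n-1)(4^n+4)+\frac8{27}(4^n-4)$, which is the stated value.
\end{proof}

For $n=3$ there are $96$ classically valid syllogisms, the number given by
Ladd~\cite{Ladd}, and $70$ of them are provable. As $n$ grows, the provable
proportion tends to $4/9$.

\section{Syllogisms and Euler trails}\label{euler}

When term-variables are repeated, the order in which to use the premises is not
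given in advance. In this section we determine the cost of finding it. By
theorem~\ref{diagrams}, the results apply to \rll\ and to \syl\ alike.

\begin{definition}
A categorical sequent is \emph{regular} if its conclusion is $s\lo t$ with $t$
complemented, or $t\otimes t'$ with $t$ and $t'$ complemented. Each formula of a
categorical sequent contributes an \emph{edge}, whose two ends are labelled by
literals as follows:
\[\begin{array}{c|cc}
&u\lo v&u\otimes v\\ \hline
\text{as a premise}&\ov{|u|},\ |v|&|u|,\ |v|\\
\text{as the conclusion}&|u|,\ \ov{|v|}&\ov{|u|},\ \ov{|v|}
\end{array}\]
\end{definition}

\begin{proposition}\label{regular}
A regular sequent is provable if and only if the following hold:
\begin{itemize}
\item[(i)] it has one particular premise if its conclusion is particular, and none
otherwise;
\item[(ii)] each literal labels as many ends as its opposite;
\item[(iii)] the edges form a connected multigraph on the term-variables of the
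sequent.
\end{itemize}
\end{proposition}

\begin{proof}
Condition (i) is necessary, so assume it. A \emph{tour} is a cyclic arrangement of
all the edges, each with an orientation, in which every edge starts with the
opposite of the literal that ends the previous one. Orienting the edge of a
universal premise as $(\bar x,y)$ amounts to choosing its step $x\to y$. So for a
conclusion $s\lo t$ a tour is, up to reflection, a trail from $|s|$ to $|t|$
closed by $(\ov{|t|},|s|)$. For a conclusion $t\otimes t'$ and a premise
$s\otimes s'$, up to reflection and exchange of $s,s'$, it consists of
$(|s'|,|s|)$, a trail from $|s|$ to $|t|$, the edge $(\ov{|t|},\ov{|t'|})$, and
the reversal of a trail from $|s'|$ to $|t'|$. By proposition~\ref{normal} and
lemma~\ref{trails}(i), the sequent is provable exactly when it has a tour.

A tour clearly gives (ii) and (iii). For the converse we use Kotzig's
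argument~\cite{Kot}. By (ii), for each $A$ we can match the ends labelled $A$ with
those labelled $\bar A$. This arranges the edges in cycles. Choose the matching
with the fewest cycles. If there were more than one, then by (iii) two of them
would contain matched pairs on the same term-variable. Exchanging partners between
these pairs would merge the two cycles.
\end{proof}

\begin{definition}
The \emph{form} of $A^{(i)}\lo B^{(j)}$ is $(i,j)$. It is \emph{even} if $i+j$ is
even, \emph{exclusive} if $i$ is even and $j$ odd, and \emph{exhaustive} if $i$ is
odd and $j$ even. A set $\Phi$ of forms is \emph{hard} if it contains $(0,0)$ and
also
\begin{itemize}
\item[(H1)] an even form with $j\ge1$, or
\item[(H2)] both an exclusive and an exhaustive form.
\end{itemize}
The problem $\mathrm{Prov}(\Phi)$ asks whether a given categorical sequent, whose
universal premises have forms in $\Phi$, is provable.
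\end{definition}

The next lemma treats the hard sets.

\begin{lemma}\label{hard}
If $\Phi$ is hard, then $\mathrm{Prov}(\Phi)$ is NP-hard. This holds even if the
only particular premise and the conclusion have the shape $A\otimes B^\bot$ and no
term-variable occurs more than four times.
\end{lemma}

\begin{proof}
Take an instance of 3-SAT with variables $z_1,\dots,z_n$ and three occurrences of
literals in each clause. We build a digraph $D$ with blue and green arcs. Its
vertices are $R,V_0,\dots,V_n$ and one vertex for each occurrence of a literal in
a clause. For $\ell\in\{z_i,\neg z_i\}$ there is a blue path $Q_\ell$ from
$V_{i-1}$ to $V_i$, whose inner vertices are the occurrences of $\ell$. The three
vertices of each clause form a green directed triangle. Finally there are green
arcs $V_n\to R$ and $R\to V_0$.

The blue digraph is acyclic. A blue path $Q$ from $V_0$ to $V_n$ takes one of
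$Q_{z_i},Q_{\neg z_i}$ for each $i$. Such paths correspond to truth assignments,
where $\ell$ is true if $Q_\ell$ is \emph{not} taken. The arcs outside $Q$ form
the triangles and one cycle through $R$, which runs along the paths not taken. The
triangles are pairwise vertex-disjoint. So these arcs can be arranged in a single
closed directed trail exactly when every triangle meets that cycle, that is, when
the assignment satisfies every clause.

Regard the vertices as term-variables. Encode a blue arc $X\to Y$ by $X\lo Y$, and
a green arc $X\to Y$ as follows.
\begin{itemize}
\item[-] Under (H1), with the form $(i,j)$, use $X^{(i)}\lo Y^{(j)}$ if $i$ is
even, and $Y^{(i)}\lo X^{(j)}$ if $i$ is odd. The steps are $X\to Y$ and
$\bar Y\to\bar X$.
\item[-] Otherwise, with $(i,j)$ exclusive and $(k,l)$ exhaustive, use
$X^{(i)}\lo Z^{(j)}$ and $Y^{(k)}\lo Z^{(l)}$, where $Z$ is a new term-variable
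for this arc. The steps are $X\to\bar Z\to Y$ and $\bar Y\to Z\to\bar X$.
\end{itemize}
Let $U$ consist of all these formulas, and consider
\[U,\ V_0\otimes R^\bot\ \vdash\ V_n\otimes R^\bot.\]
Each vertex occurs in this sequent four times, and each $Z$ twice.

The only members of $U$ whose predicate is an uncomplemented vertex are the blue
ones. So by lemma~\ref{trails}(iii) a chain contained in $U$ and ending at $V_n$
starts at a plain term and encodes a blue path. By proposition~\ref{normal}, the
sequent is provable exactly when $U=U_1+U_2$, where $U_1$ encodes a blue path $Q$
from $V_0$ to $V_n$ and $U_2\colon R^\bot\ch R^\bot$. By lemma~\ref{trails}(i) and
reversal, the last condition says that $U_2$ has a trail from $R$ to $R$. The
steps listed above show that such a trail is the same as a closed directed trail
of $D$ through $R$ using exactly the arcs outside $Q$. Hence the sequent is
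provable if and only if the instance is satisfiable.
\end{proof}

For the remaining sets we use the following theorem of Cavallaro, Kawarabayashi
and Kreutzer.

\begin{theorem}[{\cite[Theorem 1.2]{CKK}}]\label{ckk}
Fix $p$. Let a digraph $D$ and pairs of vertices $(X_k,Y_k)$, $1\le k\le p$, be
given, such that after adding the arcs $Y_k\to X_k$ every vertex has equal
in-degree and out-degree. It can be decided in polynomial time whether $D$ has
pairwise arc-disjoint paths from $X_k$ to $Y_k$, $1\le k\le p$.
\end{theorem}

Loops, parallel arcs and coinciding terminals may be allowed. They are removed by
subdividing each arc twice and attaching a new pendant vertex for each terminal.

\begin{lemma}\label{partition}
Fix $p$. It can be decided in polynomial time whether the arcs of a digraph $D$
can be partitioned into $p$ directed trails, possibly empty, with prescribed ends
$(X_k,Y_k)$.
\end{lemma}

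\begin{proof}
Three conditions are necessary: the degree condition of theorem~\ref{ckk} holds;
the arc-disjoint paths exist; and every arc lies in a weak component containing
some $X_k$. They can be tested in polynomial time. They are also sufficient. Start
with the paths as trails. The unused arcs have equal in-degree and out-degree at
each vertex. If there is an unused arc, then by the third condition there is one
incident with a vertex of a current trail. It lies on a closed trail of unused
arcs, which we insert at that vertex. Repeat until all arcs are used.
\end{proof}

\begin{lemma}\label{easy}
If a finite set $\Phi$ is not hard, then $\mathrm{Prov}(\Phi)$ is in P.
\end{lemma}

\begin{proof}
We may assume condition (i) of proposition~\ref{regular}, which is necessary for
every categorical sequent. Let $U$ be the multiset of universal premises.

\emph{Case 1: $(0,0)\notin\Phi$.} Then every member $u\lo t$ of $U$ with $t$ plain
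has $u$ complemented. Let $t$ be plain, and apply proposition~\ref{normal} and
lemma~\ref{trails}(ii). The sequent $U\vdash s\lo t$ is provable exactly when
$U=\emptyset$ and $s=t$, or when $U=U'+\{u\lo t\}$ and the regular sequent
$U'\vdash s\lo u$ is provable. The sequent $U,s\otimes s'\vdash t\otimes t'$ is
provable exactly when one of the following holds:
\begin{itemize}
\item[-] after possibly exchanging $s$ and $s'$, we have $s=t$, and
$U\vdash s'\lo t'$ is provable;
\item[-] $U=U'+\{u\lo t\}$, and $U',s\otimes s'\vdash u\otimes t'$ is provable.
\end{itemize}
Treating a plain $t'$ in the same way, we are left with at most quadratically many
regular sequents. Proposition~\ref{regular} decides them.

\emph{Case 2: $(0,0)\in\Phi$.} Then (H1) and (H2) fail. Every premise of even form
is $X^{(2i)}\lo Y$, with the steps $X\to Y$ and $\bar Y\to\bar X$. Call the other
universal premises \emph{odd}. Both steps of an exclusive formula lead from a
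positive literal to a negative one, and both steps of an exhaustive formula do the
opposite. Only one of these kinds is present, so a trail contains at most one odd
premise.

Call a step \emph{restoring} if it is the direct step of a formula with
complemented subject and plain predicate. For a submultiset $W$ of $U$ we claim:
\begin{quote}
$W\colon s\ch t$ if and only if $W$ has a trail from $|s|$ to $|t|$ which, in case
$s$ is complemented and $t$ is plain, contains a restoring step.
\end{quote}
Necessity, and sufficiency for complemented $t$, follow from lemma~\ref{trails}.
Let $t$ be plain. A trail between positive literals $X$ and $Y$ has no odd
premise. So it consists of direct steps of premises of even form, and it is a
chain from $X$ to $Y$ by~\eqref{adjust}. This settles the case of plain $s$. If
$s$ is complemented, split the trail at a restoring step, that of $u\lo B$ say.
The part before it is a chain from $s$ to $u$ by lemma~\ref{trails}(i), and the
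part after it is a chain from $B$ to $t$ as just seen. The claim follows.

By proposition~\ref{normal} we must divide $U$ into one or two trails of this
kind. Their ends are prescribed, up to two possible pairings. A \emph{plan}
specifies the pairing and, for each trail, an ordered list of at most two marked
steps. The marked steps must belong to distinct occurrences of premises, account
for all odd premises, and include a restoring step in each trail that needs one.
There are polynomially many plans, and every solution follows one of them.

A plan leaves at most six gaps before, between and after its marked steps. They
must be filled by trails which together use all unmarked premises. Represent each
unmarked premise $X^{(2i)}\lo Y$ by an arc $X\to Y$. A gap between literals of
different signs cannot be filled. Filling a gap from $X$ to $Y$, or from $\bar Y$
to $\bar X$, means choosing a directed trail from $X$ to $Y$. So
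lemma~\ref{partition}, with $p\le6$, decides whether the plan can be completed.
\end{proof}

\begin{theorem}\label{dichotomy}
Let $\Phi$ be a finite set of forms. If $\Phi$ is hard, then
$\mathrm{Prov}(\Phi)$ is NP-complete, even for sequents in which no term-variable
occurs more than four times. Otherwise $\mathrm{Prov}(\Phi)$ is in P.
\end{theorem}

\begin{proof}
Each rule of \rll\ other than (Id) introduces one occurrence of a connective in
the final sequent. So proofs have polynomial size, and the problem is in NP. The
rest is given by lemmas~\ref{hard} and~\ref{easy}.
\end{proof}

\begin{remark}
The traditional set $\{(0,0),(0,1)\}$ is not hard. It becomes hard on adding
either of De Morgan's two further forms, $(1,0)$ or $(1,1)$. Pagnan~\cite{P13}
rejects invalid syllogisms by inspecting their bullets and arrows. Unless
$\mathrm{NP}=\mathrm{coNP}$, no sound criterion with polynomial-size certificates,
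checkable in polynomial time, rejects all unprovable categorical sequents with
basic terms. Once the conclusion is regularized, counting and connectivity
suffice, by proposition~\ref{regular}.
\end{remark}

\section{Conclusions and further work}

With identity axioms and one proviso, Pagnan's diagrams describe the whole
categorical fragment of \rll. On $n$-term syllogisms both systems capture
intuitionistic validity. On arbitrary arguments with full existential import they
do so up to contradictions, if premises may be dropped or used twice. For each
finite set of forms we have classified the cost of deciding provability.

Two questions remain open here. Case 2 of lemma~\ref{easy} rests on the deep
theorem~\ref{ckk}, and an elementary algorithm for it would be of interest. Also,
our diagrams remain one-dimensional. The extension to wider fragments of linear
logic, proposed at the end of~\cite{P13}, would have to handle premises with more
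than two terms.

\begin{thebibliography}{99}

\bibitem{Abr} V.~M. Abrusci. Syllogisms and linear logic. Preprint; cited here
after~\cite{P13}.

\bibitem{APT} B.~Aspvall, M.~F. Plass and R.~E. Tarjan. A linear-time algorithm
for testing the truth of certain quantified Boolean formulas. \emph{Inform.
Process. Lett.} 8 (1979), 121--123.

\bibitem{BY} J.~Bang-Jensen and A.~Yeo. Arc-disjoint spanning sub(di)graphs in
digraphs. \emph{Theoret. Comput. Sci.} 438 (2012), 48--54.

\bibitem{vB} J.~van Benthem. \emph{Language in Action}. North-Holland, 1991.

\bibitem{CKK} D.~Cavallaro, K.~Kawarabayashi and S.~Kreutzer. Edge-disjoint paths
in Eulerian digraphs. In \emph{Proceedings of STOC 2024}. Full version:
arXiv:2402.13716.

\bibitem{EIS} S.~Even, A.~Itai and A.~Shamir. On the complexity of timetable and
multicommodity flow problems. \emph{SIAM J. Comput.} 5 (1976), 691--703.

\bibitem{GSS} J.-Y. Girard, A.~Scedrov and P.~J. Scott. Bounded linear logic: a
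modular approach to polynomial-time computability. \emph{Theoret. Comput. Sci.} 97
(1992), 1--66.

\bibitem{Kan} M.~I. Kanovich. The complexity of Horn fragments of linear logic.
\emph{Ann. Pure Appl. Logic} 69 (1994), 195--241.

\bibitem{Kot} A.~Kotzig. Moves without forbidden transitions in a graph.
\emph{Mat. \v{C}asopis} 18 (1968), 76--80.

\bibitem{Ladd} C.~Ladd. On the algebra of logic. In \emph{Studies in Logic by
Members of the Johns Hopkins University}. Little, Brown, 1883.

\bibitem{Mer} C.~A. Meredith. The figures and moods of the $n$-term Aristotelian
syllogism. \emph{Dominican Studies} 6 (1953), 42--47.

\bibitem{Moss} L.~S. Moss. Syllogistic logic with complements. In \emph{Games,
Norms and Reasons}. Springer, 2011.

\bibitem{P10} R.~Pagnan. A diagrammatic calculus of $n$-term syllogisms.
arXiv:1002.1868, 2010.

\bibitem{P12} R.~Pagnan. A diagrammatic calculus of syllogisms. \emph{J. Logic
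Lang. Inform.} 21 (2012), 347--364.

\bibitem{P13} R.~Pagnan. Syllogisms in rudimentary linear logic, diagrammatically.
\emph{J. Logic Lang. Inform.} 22 (2013), 71--113. arXiv:1302.7111.

\bibitem{PM} I.~Pratt-Hartmann and L.~S. Moss. Logics for the relational
syllogistic. \emph{Rev. Symb. Log.} 2 (2009), 647--683.

\bibitem{She} J.~C. Shepherdson. On the interpretation of Aristotelian
syllogistic. \emph{J. Symbolic Logic} 21 (1956), 137--147.

\bibitem{Smi} T.~J. Smiley. What is a syllogism? \emph{J. Philos. Logic} 2 (1973),
136--154.

\bibitem{Som} F.~Sommers. Predication in the logic of terms. \emph{Notre Dame J.
Formal Logic} 31 (1990), 106--126.

\end{thebibliography}

\end{document}
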